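# An entropy formula for the Kolmogorov complexity of computable quantum states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kolmogorov complexity of a quantum state in the deterministic-control model is the length of the shortest program that prepares it to every precision. We prove that the joint complexities of any fixed number of computable states are given by a maximum of shifted conditional Shannon entropies. The error is logarithmic in the complexity and independent of the dimensions. Conversely, every such formula whose conditioning variables are nested is asymptotically attained by pure qubits. The asymptotic complexity profiles turn out to form a polyhedral cone for three states and a non-convex set for four or more. For 23 or more states, their linear inequalities are not finitely generated. We also show that the chain rule proposed by Lemus et al. can fail by a factor arbitrarily close to two, and that it holds after a correction bounded by twice the information that the marginal has about the halting problem. The converse for formulas that are not nested is not settled.

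## 1 Introduction

The Kolmogorov complexity of strings obeys the same linear laws as Shannon entropy. The first instance is the chain rule of Kolmogorov and Levin [3]. Hammer, Romashchenko, Shen and Vereshchagin later proved that exactly the same linear inequalities hold in both theories [4]. Related transfers are known for space-bounded complexity [8] and for fractal dimensions [9, 10], where a real number is described at one precision at a time.

For quantum states there are several notions of complexity, including those of Vitányi [5], of Berthiaume, van Dam and Laplante [6], and of Gács [7]. Lemus, Faleiro, Mateus, Paunković and Souto [1] introduced an exact notion, based on the deterministic-control quantum Turing machine (dcq-TM) of [2]. Here a single classical program must prepare the state to every requested precision. They stated a chain rule for a state and its marginal, and used it to obtain a symmetric measure of correlations. They also asked for a relation between their complexity and entropy, and for a multipartite theory.

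Requiring one program for all precisions is known to matter. Durand, Shen and Vereshchagin showed that a computable sequence can be far more complex than any of its prefixes given their length [11]. Hoyrup and Rojas studied what a program reveals beyond the object it computes [12]. In this work we ask what takes the place of the theorem of [4] for such objects. The answer is Shannon entropy with a correction that combines by maximum instead of by sum.

### 1.1 Overview of results

Fix $m$. Let $\rho_1,\dots,\rho_m$ be computable states of joint complexity $k$, and write $\rho_I=(\rho_i)_{i\in I}$.

- **Entropy formula (Theorem 3.1).** There are random variables $A_i,T_j$, indices $i_j$ and numbers $r_j\ge0$ such that, for all nonempty $I$,
$$\mathrm K(\rho_I)=\max\Big\{H(A_I),\ \max_{j:\,i_j\in I}\big(r_j+H(A_I\mid T_j)\big)\Big\}+O(\log k).$$
This holds in every computable metric space.
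- **Converse for nested formulas (Theorem 4.1).** If each $T_j$ is a function of $T_{j+1}$, then $n$ times the formula is attained by pure qubits, up to $O(\log n)$.
- **Information laws (Theorems 5.2 and 5.3).** Strong subadditivity holds up to the complexity of a single shared state. Of two groups of states whose subgroups are algorithmically independent, at least one has the complexities of a Shannon source.
- **Geometry (Theorem 5.4).** We determine the asymptotic profiles of three states. From four states on they form a non-convex set, and from 23 states on no finite list generates their linear inequalities.
- **Chain rule (Theorems 6.1 and 6.2).** The chain rule of [1] and the symmetry of its correlation measure fail on two qubits. We prove a chain rule with a correction term. For a marginal drawn from a fixed computable sampler, this term is logarithmic with high probability.

Several tools are borrowed. Heavy paths are due to Sleator and Tarjan [13], and we use type classes as in [14]. Luring programs onto abandoned branches follows the game method of [11]. The busy-beaver count in Section 6 is standard in algorithmic statistics [15], and the bound for samplers adapts ideas of [16, 20].

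Section 2 contains definitions and three lemmas, which are proved in the Appendix. Sections 3 and 4 prove the formula and its partial converse. Sections 5 and 6 give the consequences, and Section 7 discusses what remains open.

## 2 Preliminaries

### 2.1 Complexity of states

Logarithms are binary, and $\log k$ in an error term means $\log(k+2)$. Hidden constants may depend on $m$, but never on the number of qubits. The letters $I,J$ denote nonempty subsets of $[m]=\{1,\dots,m\}$.

A *computable metric space* is a metric space $(X,D)$ with a dense sequence $q_1,q_2,\dots$ whose mutual distances are uniformly computable.

**Definition 2.1** (Complexity). A program *computes* $\xi\in X$ if, on every input $\ell\ge1$, it returns an index $s$ with $D(q_s,\xi)\le1/\ell$. The least length of such a program is $\mathrm K(\xi)$. A program computes a tuple if it does this for all components. The least length of a program that computes $\eta$ when given any program for $\xi$ is $\mathrm K(\eta\mid\xi)$.

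For quantum states, $X$ consists of all density matrices on finitely many qubits. The metric is the trace distance, taken to be $1$ between states of different sizes. The $q_s$ are the states that a dcq-TM outputs exactly. A classical machine can list the gates that a dcq-TM applies, and a dcq-TM can execute such a list. Hence $\mathrm K$ agrees with the complexity of [1] up to an additive constant. Our conditions are always classical representations, never physical copies.

### 2.2 Profiles

**Definition 2.2** (Asymptotic profiles). The set $\Lambda_m$ consists of all limits of vectors $\big(\mathrm K(\rho^{(t)}_I)/n_t\big)_I$, where the $\rho^{(t)}$ are $m$-tuples of computable states and $n_t\to\infty$.

This set is closed and invariant under positive scaling. Its elements are nonnegative, monotone and subadditive.

A function is *almost entropic* if it is a limit of functions $I\mapsto H(A_I)$, where $A_1,\dots,A_m$ are finitely valued random variables. Such functions form a convex cone $\overline{\Gamma}^*_m$. We use two published facts.

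- The cone $\overline{\Gamma}^*_3$ consists of all polymatroids on three elements [17].
- The cone $\overline{\Gamma}^*_4$ is not polyhedral [18].

### 2.3 Sequences and trees

A program for a tuple of sequences in $\mathbb N^{\mathbb N}$ prints them position by position. The first lemma replaces states by sequences at a cost that does not depend on the dimension.

**Lemma 2.1.** *For each $\kappa$ there is a map $\Phi_\kappa$ from $\{\xi:\mathrm K(\xi)\le\kappa\}$ to $\mathbb N^{\mathbb N}$ with two properties, both uniform in $\kappa$. The sequence $\Phi_\kappa(\xi)$ can be computed from any program for $\xi$. The point $\xi$ can be computed from $\Phi_\kappa(\xi)$.*

In the other direction, write a sequence $x$ as the binary sequence $b=0^{x(1)}10^{x(2)}1\cdots$, and set
$$\alpha=\sum_{t\ge1}b_t4^{-t}\in(0,1/3],\qquad |\psi_x\rangle=\cos\alpha\,|0\rangle+\sin\alpha\,|1\rangle. \tag{1}$$
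Each of $x$, $\alpha$ and $|\psi_x\rangle\langle\psi_x|$ computes the others.

Consider tuples $u=(u_1,\dots,u_m)$ of words of a common length $|u|$. We write $u_I[d]$ for the first $d$ positions of the words in $I$. Two tuples are *$I$-compatible* if, in each coordinate of $I$, one word is a prefix of the other. The *width* $w_I(Z)$ is the largest number of pairwise $I$-incompatible members of $Z$.

**Lemma 2.2.** *Suppose that a program $e$ enumerates a set $Z$ with $w_I(Z)\le w$. If $x_I$ has arbitrarily long prefixes of the form $u_I$ with $u\in Z$, then $\mathrm K(x_I)\le\log w+O(|e|+1)$.*

Given a finite set of tuples, form for each $i$ the tree of all prefixes of their $i$-th words. The *label* of a word is the leaf reached by repeatedly moving to the child with the most leaves, with ties broken in a fixed way. The *top* of a label is the shortest word that carries it. Let $a_i(u)$ be the label of $u_i$, and let $a_I(u)=(a_i(u))_{i\in I}$.

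**Lemma 2.3.** *Suppose that the $i$-th tree has at most $2^{k_i}$ leaves.*

1. *Tuples with the same label $a_I$ are $I$-compatible.*
2. *Along a branch of the $i$-th tree, the label changes at most $k_i$ times. The tops split into at most $k_i+1$ families of pairwise incompatible words.*
3. *A subset of $J$-width $w$ carries at most $w(1+\sum_ik_i)$ labels $a_J$.*

## 3 The entropy formula

**Definition 3.1** (Entropy formula). Let $A_1,\dots,A_m,T_1,\dots,T_L$ be jointly distributed, finitely valued random variables. Let $i_1,\dots,i_L\in[m]$ and $r_1,\dots,r_L\ge0$. The associated *entropy formula* is
$$f(I)=\max\Big\{H(A_I),\ \max_{j:\,i_j\in I}\big(r_j+H(A_I\mid T_j)\big)\Big\}. \tag{2}$$
It is *nested* if each $T_j$ is a function of $T_{j+1}$.

**Theorem 3.1.** *Fix $m$. For all computable states $\rho_1,\dots,\rho_m$ there is an entropy formula $f$, with $L=2^m-1$, such that*
$$\mathrm K(\rho_I)=f(I)+O\big(\log\mathrm K(\rho_{[m]})\big)\qquad\text{for all }I.$$
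*The same holds for the computable points of any fixed computable metric space.*

The proof sends all short programs through a series of stages. A stage for the set $I$ retains only programs whose $I$-components have an impossibly short description, so the true program passes every stage. Programs leave a stage for a recorded reason, and these reasons become the terms of (2).

### 3.1 Sorting the programs

By Lemma 2.1 we may replace the states by sequences $x_1,\dots,x_m$, at a logarithmic cost. Put $k_I=\mathrm K(x_I)+1$ and $k=k_{[m]}$, so that $k_I\le k+O(1)$.

A *candidate* is a program of length less than $k$. A *node* consists of a candidate, called its *owner*, and a nonempty initial segment $u$ of the owner's output. We require that, for every $J$, the output of some program of length less than $k_J$ begins with $u_J$. Nodes can be enumerated from the numbers $k_J$, and every set of nodes has $J$-width at most $2^{k_J}$.

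The *$i$-level* of a nonempty finite set $Z$ of nodes is the largest integer $g$ such that
$$w_J(Z)\le2^{k_J-g}\qquad\text{for all }J\ni i .$$
It lies between $0$ and $k$, and it does not decrease on passing to a subset.

There are $1+\sum_ik_i$ rounds, each with one stage for every $I$. All candidates begin in the first stage. A candidate that *departs* moves to the next stage, or finishes if there is none.

When a node is enumerated, it is *examined* in the current stage of its owner, provided that this respects the following rule. Otherwise it is ignored.

> **(F)** A node examined after a departure is longer than all nodes examined up to that departure.

Let $\Delta=\lceil C\log(k+2)\rceil$, where $C$ is a large constant. In a stage for $I$, put
$$c_g=\max\{1,2^{k_I-g-\Delta}\},\qquad\theta=2^{k-k_I+\Delta}.$$
Suppose that $u$ is being examined in this stage, and let $i\in I$ and $0\le d\le|u|$. The *window* $W(u,i,d)$ consists of $u$ and of the nodes $v$ examined in this stage such that

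- the owner of $v$ has departed from the stage, and
- $|v|\ge d$ and $v_i[d]=u_i[d]$.

Let $N$ be the number of these departed owners. Let $\mu$ be the number of them whose output begins with $u_I[d]$ in the coordinates $I$.

> **Algorithm 1.** Examination of $u$ in a stage for $I$. Only nodes of this stage are considered. Apply the first rule that fits.
>
> 1. Suppose that, for some $i\in I$ and $0\le g\le k$, there is a set $Z\ni u$ of $c_g$ examined, pairwise $I$-incompatible nodes, of $i$-level at least $g$, whose owners are all still in the stage. Then these owners depart.
> 2. Suppose that there are $\theta$ refused, unspent nodes $v$ with $v_I$ a prefix of $u_I$. Then mark them as spent and **accept** $u$.
> 3. Suppose that, for some $i\in I$ and $d\le|u|$, no accepted node begins with $u_I[d]$, and $N\ge c_g(\mu+1)$, where $g$ is the $i$-level of $W(u,i,d)$. Then **refuse** $u$. Its owner departs.
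> 4. Otherwise **accept** $u$.

Choices are made in a fixed computable way. The *exit node* of a departing candidate is its node in $Z$, or its refused node.

### 3.2 Many candidates finish

**Lemma 3.2.** *The nodes accepted in a stage for $I$ have $I$-width $O(k^22^{k_I-\Delta})$.*

*Proof.* Stop at any finite time and label the nodes examined so far in the stage. Fix $i\in I$ and a top $z$ of the $i$-th tree, of length $d$. Let $E_z$ be the set of examined nodes whose $i$-th word extends $z$. Let $g_z$ be its $i$-level and let $c=c_{g_z}$.

We count the distinct prefixes $u_I[d]$ of accepted nodes $u\in E_z$. If $c=1$ there are none, because Rule 1 applies with $Z=\{u\}$. So assume that $c=2^{k_I-g_z-\Delta}$.

For each prefix take the first accepted node that begins with it. Let $u^1,u^2,\dots$ be those accepted by Rule 4, in order of acceptance, and let $N_t,\mu_t$ be the counts for $W(u^t,i,d)$. This window lies in $E_z$ and Rule 3 did not apply. Therefore
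$$N_t<c(\mu_t+1).$$

Rank the owners of nodes in $E_z$ by their time of departure. The owners counted by $\mu_t$ have rank at most $N_t$. No owner is counted by two different $\mu_t$, since the prefixes differ. Hence
$$\sum_{t:\,\mu_t\ge1}\frac{\mu_t}{N_t}\le\sum_{s<2^k}\frac1s\le k+1 .$$
Each term on the left exceeds $1/(2c)$, so at most $2c(k+1)$ indices have $\mu_t\ge1$.

Now consider the nodes $u^t$ with $\mu_t=0$, at the time when the last of them is examined. They are pairwise $I$-incompatible, so their owners are distinct. Fewer than $c$ of these owners have departed, because $N_t<c$. Fewer than $c$ remain, because Rule 1 did not apply. In total, Rule 4 contributes at most $2c(k+2)$ prefixes.

Next we sum over the tops. By maximality of $g_z$, some $J\ni i$ has $w_J(E_z)>2^{k_J-g_z-1}$. Over pairwise incompatible tops, the widths $w_J(E_z)$ sum to at most $2^{k_J}$. Lemma 2.3(2) thus gives $\sum_z2^{-g_z}=O(k)$. So Rule 4 contributes $O(k^22^{k_I-\Delta})$ prefixes over all pairs $(i,z)$. Rule 2 accepts at most $2^k/\theta=2^{k_I-\Delta}$ nodes, and each lies in $O(k)$ of the sets $E_z$.

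Finally, take pairwise $I$-incompatible accepted nodes. Assign each such $u$ to the pair $(i,z)$ for which $z$ is the longest of the tops of its labels $a_i(u)$, $i\in I$. The prefix $u_I[\,|z|\,]$ then determines $a_I(u)$. By Lemma 2.3(1), nodes assigned to the same pair have distinct prefixes. The count above therefore bounds their number. ∎

**Lemma 3.3.** *If $C$ is large enough, at least $2^{k-O(\log k)}$ candidates finish.*

*Proof.* Let $p$ be a shortest program for $x_{[m]}$. It owns nodes of every length. There are finitely many departures in all, so (F) excludes only finitely many of these nodes.

If $p$ stayed forever in a stage for $I$, all but finitely many of its nodes would be accepted there. Lemmas 2.2 and 3.2 would give
$$\mathrm K(x_I)\le k_I-\Delta+O(\log k+\log\Delta),$$
which is false for large $C$. So $p$ finishes.

The finishing candidates can be enumerated from $O(\log k)$ bits, and the position of $p$ in this enumeration describes $x_{[m]}$. This gives the bound. ∎

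### 3.3 Proof of Theorem 3.1

Label the finite set of all nodes examined up to the last departure. The exit nodes of a finishing candidate extend one another, by (F). By Lemma 2.3(2), there is a round in which they all have the same tuple of labels.

For each exit in that round, record the rule and its parameters $i,g$. For Rule 3, also record $b=\lfloor\log N\rfloor$ and whether $d$ is less than the length of the top of $a_i(u)$. There are $(k+2)^{O(1)}$ possibilities for the round and these records. Hence there is a set $Y$ of finishing candidates that agree on all of them, with
$$\log|Y|\ge k-O(\log k).$$
Write $a(p)$ for the labels of $p\in Y$ in the chosen round.

*Claim.* For each $I$ there are $i\in I$, numbers $g\ge0$ and $b$, and a partition of $Y$ into cells, such that:

- (a) there are at most $2^{k-b+O(\log k)}$ cells;
- (b) each value of $a_I$ occurs at most $2^{b-k_I+g+O(\log k)}$ times in a cell;
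- (c) for every $J\ni i$, a cell carries at most $2^{k_J-g+O(\log k)}$ values of $a_J$.

Identify the members of $Y$ with their exit nodes in the stage for $I$. By Lemma 2.3(3), property (c) holds if each cell has $i$-level at least $g$. There are three cases.

**Exits by Rule 1.** Take as cells the intersections of $Y$ with the sets $Z$, and let $b=\log c_g$. The sets $Z$ have disjoint sets of $c_g$ owners, which gives (a). The values of $a_I$ in a cell are distinct, which gives (b). The rule itself gives the required level.

**Exits by Rule 3, with $d$ less than the length of the top.** Take a single cell, with $g=0$ and $b=k$. Only (b) needs proof.

Suppose that $\theta+1$ members share a value of $a_I$, and let $u$ be the last of them. In the coordinates $I$, the other $\theta$ are prefixes of $u$. They are longer than the depth $d$ used to refuse $u$, because they carry the label $a_i(u)$. If one of them had been spent, an accepted node would begin with $u_I[d]$, and Rule 3 could not have used $d$. If none had been spent, Rule 2 would have accepted $u$. So each value occurs at most $\theta$ times.

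**Exits by Rule 3, with $d$ at least the length of the top.** Use the recorded $i,g,b$, and treat each value of $a_i$ separately. Give each exit node $u$ the interval $[d,|u|]$, where $d$ is the depth used to refuse it. Choose the remaining interval with the smallest right endpoint. Form a cell from all remaining intervals that contain this endpoint, remove them, and repeat. The chosen intervals are pairwise disjoint.

The window of a chosen node $u$ has at least $2^b$ departed owners. By (F), their nodes in this stage are all shorter than $u$. So they are not counted for a later chosen node with the same $a_i$. Moreover, their outputs pass through $u_i[d]$, which has the label $a_i(u)$. Each owner is therefore counted for at most $k_i+1$ chosen nodes. There are at most $(k_i+1)2^{k-b}$ cells, which proves (a).

The intervals in a cell have a common point. Hence the window of any member contains all earlier members of the cell. For the last member this gives the required level. For the last member with a given value of $a_I$, it shows that this value occurs at most
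$$\mu+1\le N/c_g<2^{b+1}/c_g$$
times. This proves (b), and the claim follows.

Let $P$ be uniform on $Y$, let $A_i=a_i(P)$, and let $T_I$ be the cell of $P$ in the partition for $I$. Properties (a) and (b) give
$$H(A_I\mid T_I)=H(P)-H(T_I)-H(P\mid A_I,T_I)\ge k_I-g-O(\log k).$$
Property (c) gives $g+H(A_J\mid T_I)\le k_J+O(\log k)$ for every $J\ni i$. Lemma 2.3(3) gives $H(A_J)\le k_J+O(\log k)$ for every $J$.

Use the triples $(i,g,T_I)$ as the triples $(i_j,r_j,T_j)$ in (2). Every term in the maximum for $J$ is then at most $k_J+O(\log k)$, and the term built for $J$ is at least $k_J-O(\log k)$. ∎

## 4 Realization of nested formulas

**Theorem 4.1.** *Let $f$ be a nested entropy formula. For every $n$ there are computable pure single-qubit states $\rho_1,\dots,\rho_m$ such that*
$$\mathrm K(\rho_I)=nf(I)+O(\log n)\qquad\text{for all }I.$$
*The constant depends on the data defining $f$. In particular, $f\in\Lambda_m$.*

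*Proof.* By (1) it suffices to construct sequences. Add a constant variable $T_0$, with $r_0=0$.

Round the joint distribution of all the variables to multiples of $1/n$. Let $\Omega$ be the set of samples of length $n$ with exactly these frequencies. Each $\omega\in\Omega$ has projections $a_i(\omega)$ and $t_j(\omega)$. A *$j$-block* is a fibre of $t_j$. Since the formula is nested, we can order $\Omega$ so that every block is an interval.

By permutation symmetry, all $j$-blocks carry the same number $M_{I,j}$ of values of $a_I$, and these values are equally frequent within a block. The usual estimates for multinomial coefficients give
$$\log M_{I,j}=nH(A_I\mid T_j)+O(\log n).$$

Put $R_j=2^{\lceil nr_j\rceil}$. Let $F_I$ be the maximum of $R_jM_{I,j}$ over $j=0$ and over those $j\ge1$ with $i_j\in I$. Then $\log F_I=nf(I)+O(\log n)$. Choose a maximizing index $j(I)$. Let $i(I)=i_{j(I)}$, or any element of $I$ if $j(I)=0$.

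Call a program *$I$-short* if its length is at most $\log F_I-m-1$. There are fewer than $2^{-m}F_I$ such programs.

> **Algorithm 2.** Keep an initially empty word $y_{i,a}$ for each coordinate $i$ and each value $a$ of $a_i$. Traverse $\Omega$ repeatedly, numbering the steps $s=1,2,\dots$. At step $s$, with current element $\omega$:
>
> 1. Append the symbol $s$ to each of the $m$ words $y_{i,a_i(\omega)}$.
> 2. Keep appending zeros to these words, while running all short programs in parallel. Stop when, for some $I$, an $I$-short program has printed each word $y_{i,a_i(\omega)}$, $i\in I$, through the symbol $s$. Say that this program *matches* the step, and give the step the colour $I$.
> 3. For each $I$, check whether a $j(I)$-block has just ended in which at least a fraction $2^{-m}$ of the steps received the colour $I$. If so, perform an *$I$-erasure*: delete from all words of coordinate $i(I)$ everything appended since that block began.

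*Lower bound.* The symbol $s$ is only ever written in one word of each coordinate. So one program cannot match two steps of colour $I$ with different values of $a_I$. A block that causes an $I$-erasure has therefore been matched by at least $2^{-m}M_{I,j(I)}$ different $I$-short programs.

Each of these programs has printed a deleted symbol and can never match a step of colour $I$ again. Consequently there are fewer than $R_{j(I)}$ erasures of type $I$.

In a completed traversal some colour has frequency at least $2^{-m}$, so some erasure occurs. As there are finitely many erasures, some step never ends. Its words grow to infinite sequences $x_1,\dots,x_m$. No $I$-short program computes $x_I$, and hence $\mathrm K(x_I)\ge\log F_I-O(1)$.

*Upper bound.* Fix $J$, and consider the steps with a given value of $a_J$. Their words in the coordinates $J$ extend one another. The only exception arises from an erasure, in a coordinate of $J$, of a block that carries this value. An $I$-erasure concerns $M_{J,j(I)}$ values.

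All tuples of current words, cut to a common length, thus form a set of $J$-width at most
$$M_{J,0}+\sum_{I:\,i(I)\in J}R_{j(I)}M_{J,j(I)}\le2^mF_J.$$
The algorithm is specified by $O(\log n)$ bits. Lemma 2.2 gives $\mathrm K(x_J)\le\log F_J+O(\log n)$. ∎

Taking every $T_j$ equal to $A_{[m]}$, and using that $\Lambda_m$ is closed, we obtain a useful special case.

**Corollary 4.2.** *If $h$ is almost entropic and $r_1,\dots,r_m\ge0$, then $I\mapsto\max\{h(I),\max_{i\in I}r_i\}$ belongs to $\Lambda_m$.*

## 5 Information inequalities for quantum states

We write $12$ for $\{1,2\}$, and so on, and $\mathcal I(\cdot\,;\cdot)$ for Shannon mutual information. The empty tuple has complexity and entropy zero.

**Lemma 5.1.** *Every entropy formula is monotone. For nonempty $B,C\subseteq[m]$ it satisfies*
$$H(A_B)\le f(B)\le H(A_B)+\max_{i\in B}f(i), \tag{3}$$
$$f(B\cup C)\le\max\{f(B)+H(A_C\mid A_B),\ f(C)+H(A_B\mid A_C)\}, \tag{4}$$
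$$\mathcal I(A_B;A_C)\le f(B)+f(C)-f(B\cup C). \tag{5}$$

*Proof.* Monotonicity is clear, and (3) holds because $r_j\le f(i_j)$.

For (4), the case $f(B\cup C)=H(A_{B\cup C})$ is immediate. Otherwise the maximum is attained by some $j$, say with $i_j\in B$. Then
$$f(B\cup C)=r_j+H(A_B\mid T_j)+H(A_C\mid A_B,T_j)\le f(B)+H(A_C\mid A_B).$$
Finally, (5) follows from (4), because $H(A_C\mid A_B)\le f(C)-\mathcal I(A_B;A_C)$, and symmetrically. ∎

**Theorem 5.2.** *Let $\rho_1,\dots,\rho_m$ be computable states of joint complexity $k$, and write $\mathrm K_I=\mathrm K(\rho_I)$. If $B\cap C\ne\emptyset$, then*
$$\mathrm K_{B\cup C}+\mathrm K_{B\cap C}\le\mathrm K_B+\mathrm K_C+\max_{i\in B\cap C}\mathrm K_i+O(\log k), \tag{6}$$
*and the coefficient of the maximum cannot be lowered in general. Any four states satisfy*
$$\mathrm K_{12}+\mathrm K_{34}+\mathrm K_{1234}+\mathrm K_3\le2\mathrm K_{13}+2\mathrm K_{23}+\mathrm K_{14}+\mathrm K_{24}+O(\log k). \tag{7}$$

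*Proof.* By Theorem 3.1 it suffices to prove both inequalities for an entropy formula. Since $H(A_{B\cap C})\le\mathcal I(A_B;A_C)$, inequality (6) follows from (3) and (5). The function
$$f_0(I)=\max\{|I\cap\{1\}|,\ |I\cap\{2,3\}|\} \tag{8}$$
lies in $\Lambda_3$ by Corollary 4.2. It gives equality in (6) for $B=12$ and $C=13$.

For (7), inequality (4) lets us write $\{i,i'\}=\{1,2\}$ and $\{j,j'\}=\{3,4\}$ so that
$$f(12)\le f(i)+H(A_{i'}),\qquad f(34)\le f(j)+H(A_{j'}).$$
By (5),
$$H(A_{i'})+H(A_{j'})\le H(A_{i'j'})+\mathcal I(A_{i'j};A_{ij'})\le f(i'j')+f(i'j)+f(ij')-f(1234).$$
Add these inequalities, and use $f(j)\le f(ij)$ and $f(i)+f(3)\le f(13)+f(23)$. ∎

**Remark.** Inequality (7) does not follow from monotonicity and Shearer's covering inequalities [19]. The function $\max\{|I\cap\{1,2\}|,|I\cap\{3,4\}|\}$ satisfies all of those, being a maximum of additive functions. In (7) it gives $7$ on the left and $6$ on the right.

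The next result says that two independent systems cannot both depart from Shannon's theory.

**Theorem 5.3.** *With the same notation, split $[m]$ into two nonempty groups $U,V$. Suppose that*
$$\mathrm K_I+\mathrm K_J-\mathrm K_{I\cup J}\le\delta\qquad\text{for all }I\subseteq U,\ J\subseteq V,$$
*where $\delta\ge0$. Then there are random variables $A_i$ such that, in at least one of the groups, every subset $I$ satisfies $|\mathrm K_I-H(A_I)|\le\delta+O(\log k)$.*

*Proof.* Take the variables of Theorem 3.1. For each pair $I\subseteq U$, $J\subseteq V$, inequality (4) and the hypothesis give at least one of
$$\mathrm K_I\le H(A_I)+\delta+O(\log k),\qquad\mathrm K_J\le H(A_J)+\delta+O(\log k).$$
If the first fails for some $I$, then the second holds for every $J$. The opposite bounds follow from (3). ∎

**Theorem 5.4.**

1. *The set $\Lambda_3$ consists exactly of the nonnegative, monotone, subadditive functions with $2f(123)\le f(12)+f(13)+f(23)$.*
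2. *For $m\ge4$, the set $\Lambda_m$ is not convex.*
3. *For $m\ge23$, the cone of linear inequalities valid on $\Lambda_m$ is not finitely generated.*

*Proof.* (1) Let $f$ be an entropy formula. If the maximum for $123$ is attained by the index $j$, put $h(I)=H(A_I\mid T_j)+r_j|I\cap\{i_j\}|$. Otherwise put $h(I)=H(A_I)$. In both cases $h$ is a polymatroid with $h\le f$ and $h(123)=f(123)$. The stated inequality holds for polymatroids, so it holds for $f$, and hence on $\Lambda_3$.

Conversely, let $f$ satisfy the conditions. Define $h=f$ on sets of size at least two, and
$$h(i)=\min\{f(i),\ f(ij)+f(il)-f(123)\},\qquad\{i,j,l\}=\{1,2,3\}.$$
Clearly $h(123)\ge h(ij)$ and $h(ij)+h(il)\ge h(i)+h(123)$. Also $h(i)+h(j)\ge h(ij)$. Indeed, this is the stated inequality when both minima take their second value, and it is subadditivity otherwise.

These elemental inequalities make $h$ a polymatroid, so $h$ is almost entropic. Since $f(I)=\max\{h(I),\max_{i\in I}f(i)\}$, Corollary 4.2 applies.

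(2) For $i=1,2$, the function $\max\{|I\cap\{i\}|,|I\cap\{3,4\}|\}$ lies in $\Lambda_m$. The sum of these two functions violates (6) for $B=123$ and $C=124$, where it gives $4+2>2+2+1$.

(3) By projection it suffices to treat $m=23$. Use the coordinates $1,\dots,4$, their copies $1',\dots,4'$, and one coordinate $z_I$ for each of the 15 nonempty sets $I\subseteq[4]$.

The cone $\Lambda_{23}$ has the compact base $\{f([23])=1\}$, so its convex hull $\mathcal C$ is closed. Consider the equations
$$f(I\cup J')=f(I)+f(J'),\qquad f(I)=f(I\cup z_I)=f(z_I)=f(I'\cup z_I)=f(I')$$
for all nonempty $I,J\subseteq[4]$. Each equation says that an instance of subadditivity or monotonicity is tight. Together they define a face of $\mathcal C$, which is the convex hull of their solutions in $\Lambda_{23}$.

Such a solution has equal restrictions to the two copies of $[4]$. By Theorem 5.3, this restriction is almost entropic. Conversely, every $h\in\overline{\Gamma}^*_4$ occurs. To see this, apply Corollary 4.2 to two independent copies of $h$, with constant variables at the $z_I$, with $r_{z_I}=h(I)$, and with all other $r_i$ zero.

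Thus a face of $\mathcal C$ projects onto $\overline{\Gamma}^*_4$. If $\mathcal C$ were polyhedral, so would be $\overline{\Gamma}^*_4$, contrary to [18]. ∎

## 6 The chain rule and the complexity of correlations

Theorem 6.2 of [1] asserts that $\mathrm K(\rho)=\mathrm K(\sigma)+\mathrm K(\rho\mid\sigma)$, up to a logarithmic term, when $\sigma$ is the marginal of $\rho$ on its first qubits. It is used there to conclude that
$$C(A:B)=\mathrm K(\rho_{AB}\mid\rho_B)-\mathrm K(\rho_A\mid\rho_B)$$
is symmetric to the same accuracy. Both assertions need a correction.

**Theorem 6.1.** *Fix $\varepsilon>0$. For every $n$ there are computable two-qubit states $\rho$ and $\rho_{AB}$, of complexity $n+O(\log n)$, with the following properties.*

1. *The state $\rho$ is a pure product state. Its first marginal $\sigma$ satisfies $\mathrm K(\sigma)=n+O(\log n)$ and $\mathrm K(\rho\mid\sigma)\ge(1-\varepsilon)n-O(\log n)$.*
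2. *The state $\rho_{AB}$ has $C(A:B)=O(\log n)$ and $C(B:A)\ge(1-\varepsilon)n-O(\log n)$.*

*Proof.* Let $t\ge1/\varepsilon$ be an integer. Apply Theorem 4.1 to the analogue of (8) with $t$ independent coordinates in place of two. This gives qubits $\sigma,\eta_1,\dots,\eta_t$ with
$$\mathrm K(\sigma)=n,\qquad\mathrm K(\sigma,\eta_j)=n,\qquad\mathrm K(\eta_1,\dots,\eta_t)=tn,$$
all up to $O(\log n)$. Since $tn\le\mathrm K(\sigma)+\sum_j\mathrm K(\eta_j\mid\sigma)+O(\log n)$, some $j$ has $\mathrm K(\eta_j\mid\sigma)\ge(1-\varepsilon)n-O(\log n)$. Take $\rho=\sigma\otimes\eta_j$.

For the second part, let $\alpha,\beta$ be the angles of $\sigma,\eta_j$ in (1). With $Z$ the Pauli matrix, put
$$\rho_{AB}=\tfrac14\big(\mathbb 1\otimes\mathbb 1+\alpha\,Z\otimes\mathbb 1+\beta\,Z\otimes Z\big).$$
Then $\rho_B$ is maximally mixed, $\rho_A$ is computably equivalent to $\sigma$, and $\rho_{AB}$ is computably equivalent to $(\sigma,\eta_j)$. ∎

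**Remark.** The argument for part 1 also works if the condition is one fixed shortest program for $\sigma$. It is unaffected by padding $\sigma$ with a fixed qubit. The proof in [1] has two gaps. It bounds the sets $P_s^\sigma$ for all $s$ without paying for a description of $s$. It also treats an index in $\Sigma^*_{5k}$ as fixed, although this index depends on the precision $k$.

We now locate the source of the failure. Write $\mathrm K^{\emptyset'}$ for complexity with an oracle for the halting problem.

**Theorem 6.2.** *To every computable state $\sigma$ one can assign an integer $\tau(\sigma)\ge0$ with the following properties. Here $\eta$ is any computable state and $k=\mathrm K(\sigma,\eta)$.*

1. *$-O(\log k)\le\mathrm K(\sigma)+\mathrm K(\eta\mid\sigma)-\mathrm K(\sigma,\eta)\le2\tau(\sigma)+O(\log k)$.*
2. *$\tau(\sigma)\le\mathrm K(\sigma)-\mathrm K^{\emptyset'}(\sigma)+O(\log\mathrm K(\sigma))$.*
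3. *$\min\{\tau(\sigma),\tau(\eta)\}\le\mathrm K(\sigma)+\mathrm K(\eta)-\mathrm K(\sigma,\eta)+O(\log k)$.*
4. *For every probabilistic machine that outputs programs there is a constant $c$ with the following property. For all $j\ge0$, the probability of obtaining a program for a state with $\tau(\sigma)>j+c\log(\mathrm K(\sigma)+2)$ is at most $2^{-j}$.*

*Proof.* Let $\kappa=\mathrm K(\sigma)$ and $x=\Phi_\kappa(\sigma)$. Run the algorithm for $\Phi_\kappa$ on all programs of length at most $\kappa$. The printed words form a tree of width less than $2^{\kappa+1}$, which we enumerate with parents first.

A *fork* is a time at which a word appears whose parent already has a child. The number $F$ of forks is less than $2^{\kappa+1}$.

Let $v$ be the child, along $x$, of the last branching word on $x$. Let $t$ be the first time at which both $v$ and a sibling of $v$ are present. If $x$ contains no branching word, let $v$ be empty and $t=0$. Given $\kappa$, three facts are immediate.

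- The word $v$ computes $x$, since the tree does not branch beyond $v$.
- The sequence $x$, together with any upper bound on $t$, computes $v$.
- If $v$ is nonempty, then $t$ is a fork and leaves two choices for $v$: the new word, or the first child of its parent.

Let $\mathrm{BB}(j)$ be the largest integer of complexity at most $j$, or $0$ if there is none. Define $\tau(\sigma)$ as the least $j$ with $\mathrm{BB}(j)\ge t$.

For $0\le a\le\kappa+1$, the time of fork number $2^a\lfloor F/2^a\rfloor$ has complexity at most $\kappa-a+O(\log\kappa)$. Fewer than $2^a$ forks follow it. Consequently $\tau(\sigma)\le\kappa+O(\log\kappa)$, and
$$\text{at most }2^{\kappa-j+O(\log\kappa)}\text{ forks occur after time }\mathrm{BB}(j). \tag{9}$$

(1) The left inequality follows by composing programs. For the right one, let the string $q$ consist of $\kappa$, a shortest program for $(\sigma,\eta)$, and a shortest description of $\mathrm{BB}(\tau(\sigma))$. Then $q$ computes $v$. The chain rule for finite strings [3] gives
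$$\mathrm K(v)+\mathrm K(q\mid v)\le k+\tau(\sigma)+O(\log k).$$
It remains to note that $\mathrm K(\sigma)\le\mathrm K(v)+O(\log k)$ and $\mathrm K(\eta\mid\sigma)\le\tau(\sigma)+\mathrm K(q\mid v)+O(\log k)$.

(2), (3) Let $0\le j<\tau(\sigma)$. By (9), the state $\sigma$ is described by $\kappa-j+O(\log\kappa)$ bits once $\mathrm{BB}(j)$ is known. The halting oracle computes $\mathrm{BB}(j)$ from $j$, which gives (2). If also $j<\tau(\eta)$, one description of $\mathrm{BB}(j)$ serves both states, which gives (3). If no such $j$ exists, the statement in question is trivial.

(4) Fix $\kappa$ and $b\le\kappa$, and run the algorithm for $\Phi_\kappa$ on the output of the machine. The words printed with probability greater than $2^{-b}$ form an enumerable set of width at most $2^b$. By Lemma 2.2, a state of complexity $\kappa$ therefore has probability at most $2^{-\kappa+O(\log\kappa)}$.

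By (9), the states with complexity $\kappa$ and $\tau>j'$ have total probability at most $2^{-j'}(\kappa+2)^{O(1)}$. Take $j'=\lfloor j+c\log(\kappa+2)\rfloor$ with $c$ large, and sum over $\kappa$. ∎

If $\sigma$ is the marginal of an $n$-qubit state $\rho$ on its first qubits, then $\mathrm K(\sigma,\rho)=\mathrm K(\rho)+O(\log n)$. Part 1 is then the chain rule of [1] with the additional error $2\tau(\sigma)$. By part 4, the original rule holds with high probability for a sampled marginal, simultaneously for all its computable extensions.

## 7 Discussion

The exact complexities of a tuple of states are governed by one probability distribution, together with the correction terms in (2). Each correction is attached to a single state, and corrections combine by maximum. This is why strong subadditivity loses only the complexity of one state, and why two independent systems cannot both violate Shannon's inequalities.

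The formula uses only the metric structure. It therefore applies equally to real numbers, to quantum channels, and to any fixed number of marginals of a multipartite state. The counterexamples are product states or diagonal states, so the failure of the chain rule comes from infinite precision and does not require entanglement.

We have not determined $\Lambda_m$ for $m\ge4$. Theorem 3.1 allows arbitrary variables $T_j$, whereas Theorem 4.1 needs them to be nested, and we do not claim that either bound is tight in general. Other open questions are whether the number 23 can be lowered to four, whether the factor two in Theorem 6.2 is needed, and which formula governs complexities conditioned on physical copies.

## Appendix

### Proof of Lemma 2.1

We define the $\ell$-th entry of $\Phi_\kappa(\xi)$. Put $M=2^{\kappa+1}$ and $\epsilon_s=3^{-s}/\ell$. Run all programs of length at most $\kappa$ at precision $\epsilon_M/3$. List the returned points as $v_1,v_2,\dots$, in order of appearance. There are fewer than $M$ of them.

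We assign to each $v_s$ a centre $c(s)\le s$. By approximating distances, classify each earlier point as *near* or *far*. Do this so that near points are at distance less than $2\epsilon_s$ from $v_s$, and far points are at distance greater than $\epsilon_s$. If some $v_t$ is near, take the first one and put $c(s)=c(t)$. Otherwise put $c(s)=s$.

Among $v_1,\dots,v_s$, points with different centres are at distance greater than $\epsilon_s$. This follows by induction, since $\epsilon_{s-1}-2\epsilon_s=\epsilon_s$. Moreover,
$$D(v_s,v_{c(s)})\le\sum_{t\ge2}2\epsilon_t=\frac1{3\ell}.$$

Given a program for $\xi$, search for an $s$ with $D(v_s,\xi)<\epsilon_M/2$, and output $c(s)$. The search succeeds when $\mathrm K(\xi)\le\kappa$. Any two points that it could find are closer than $\epsilon_M$, so they have the same centre. The output thus depends only on $\xi$, $\kappa$ and $\ell$.

Conversely, $v_{c(s)}$ can be recovered from $c(s)$, $\kappa$ and $\ell$, and it lies within $1/\ell$ of $\xi$. ∎

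### Proof of Lemma 2.2

Enumerate the prefixes of the tuples $u_I$, $u\in Z$, with parents first. Give the root the number $1$. A first child inherits the number of its parent, and every later child receives the next unused number.

At any time, the count of numbers in use equals the count of leaves, which is at most $w$. Along $x_I$ the numbers are nondecreasing, so they are eventually constant. The prefixes that carry this final number form a chain with limit $x_I$. That number and $e$ therefore describe $x_I$. ∎

### Proof of Lemma 2.3

Every word is a prefix of its label, which gives (1).

The label changes only on moving to a child other than the preferred one. Such a child has at most half the leaves of its parent, so there are at most $k_i$ changes along a branch. Two distinct tops preceded by the same number of changes cannot lie on one branch. This gives (2).

In a tree, a finite set of width $w$ lies on $w$ branches. By (2), the tuple $a_J$ takes at most $1+\sum_ik_i$ values along each branch of the tree of $J$-projections. This gives (3). ∎
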